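\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Small-Gain Proof of Output Feedback Stabilization for 1-D Reaction-Diffusion PDEs with Delayed Boundary Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Lhachemi and Prieur on linear 1-D reaction-diffusion PDEs whose Dirichlet trace is measured with a known constant delay. The theorem states that a finite-dimensional observer coupled with a predictor achieves exponential stability in $H^1$ norm under certain matrix inequalities, and that these inequalities are feasible for observers of large order. We write the closed loop as a stable ODE, independent of the order of the observer, in feedback with the unobserved modes. Stability follows from three norm inequalities whenever a scalar loop gain is less than one. This gain tends to zero as the order grows, and the matrix inequalities force it below one. No Lyapunov--Krasovskii functional, eigenfunction asymptotics or dimension-free bound on Lyapunov matrices is needed. The companion theorems on Neumann measurement and on simultaneous input and output delays are also recovered.
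\end{abstract}

\noindent\textbf{Keywords:} Reaction-diffusion PDEs, delayed measurement, finite-dimensional observer, predictor, small gain.

\section{Introduction}

A reaction-diffusion equation on an interval has finitely many unstable modes, which makes finite-dimensional compensators a natural choice \citep{curtain,balas}. The obstacle is that the neglected modes are excited by the actuator and come back to the controller through the sensor. \citet{kf20} turned the analysis of this effect into linear matrix inequalities (LMIs). Adding a predictor \citep{artstein}, Lhachemi and Prieur handled boundary control and boundary measurement with a constant delay of any length, first in the input \citep{lpin} and then in the output \citep{lp}.

Our subject is the main result of the latter work, its Theorem~3.1. It asserts that a set of matrix constraints implies exponential decay in $H^1$ norm at a prescribed rate, and that these constraints can be met when the order $N$ of the observer is large. The original proof builds a model of order $2N$ from two rescalings and a second Artstein transformation. It differentiates a Lyapunov--Krasovskii functional once the first delay interval has elapsed, and covers that interval by a separate semigroup estimate. Feasibility comes from a lemma bounding the solutions of Lyapunov equations uniformly in $N$, whose hypotheses rest on eigenfunction asymptotics.

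We prove both assertions without these steps. The closed loop has three elements: a stable ODE that does not depend on $N$, the unobserved modes, and the delay. Each has a gain in an exponentially weighted $L^2$ norm, and the loop is stable if the product $\rho_N$ of these gains is less than one. The square of the second gain is the remainder of a convergent series, so stabilization for large $N$ needs no matrix inequality. The constraints of \citet{lp} are then two reciprocal bounds on factors of $\rho_N$. The first delay interval requires no separate study, because finitely many modes can be continued backward in time.

Several ingredients are borrowed. Small-gain arguments with exponential weights are classical \citep{dv}, as are the passage from an LMI to a gain bound \citep{willems} and the $L^2$ maximal regularity estimate obtained by squaring a parabolic equation. Small-gain analyses of finite-dimensional compensators were given by \citet{gm} and \citet{xia}. The former work with supremum norms and, for boundary control, need cancellations within groups of modes. \citet{sf23,sf25} use $L^2$ gains of the neglected modes for control design. The closest earlier simplification is that of \citet{kf22}, for the heat equation with Neumann actuation and nonlocal measurement. From it we take the observation that the intermediate observer modes lie outside the loop, and the idea of weighting their errors heavily to prove feasibility. That work still treats delays by Lyapunov--Krasovskii functionals and Halanay's inequality. Our contribution is the reduction of the theorem of \citet{lp}, with its original constraints, decay rate and norm, to the scalar test $\rho_N<1$.

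Section~\ref{s:set} describes the plant. Section~\ref{s:D} proves the main theorem. Section~\ref{s:N} treats the Neumann measurement, for which we obtain a slightly stronger estimate than the original one. Section~\ref{s:ex} evaluates the loop gain on an example, Section~\ref{s:io} adds an input delay, and Section~\ref{s:end} concludes.

\section{Definitions and problem setting}\label{s:set}

\subsection{Definitions and properties}

\subsubsection{Notation}

We write $\|\cdot\|$ for both the Euclidean norm and the norm of $L^2(0,1)$, whose inner product is $\langle\cdot,\cdot\rangle$. A decay rate $\delta>0$ is fixed throughout. For a signal $\psi$ with values in $\R^m$ or $L^2(0,1)$ and for $T\ge0$, we set
\[
|\psi|_T^2=\int_0^T e^{2\delta t}\|\psi(t)\|^2\,\mathrm{d}t .
\]
The letter $C$ denotes constants that do not depend on time or on the initial data. They may depend on everything else, including the delay and the order of the observer.

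\subsubsection{Properties of Sturm-Liouville operators}

Fix $\theta_1,\theta_2\in[0,\pi/2]$ and positive functions $p\in\mathcal C^2([0,1])$ and $q\in\mathcal C^0([0,1])$. Let $\mathcal A\psi=-(p\psi')'+q\psi$ on
\[
D(\mathcal A)=\{\psi\in H^2(0,1):\ \psi(0)\cos\theta_1-\psi'(0)\sin\theta_1=\psi(1)\cos\theta_2+\psi'(1)\sin\theta_2=0\}.
\]
By classical Sturm-Liouville theory, $\mathcal A$ is self-adjoint and has an orthonormal basis of eigenfunctions $\phi_n$, with eigenvalues $0<\lambda_1<\lambda_2<\cdots\to\infty$. We write $\psi_n=\langle\psi,\phi_n\rangle$ and $\mathcal R_N\psi=\sum_{n>N}\psi_n\phi_n$. For $\psi\in D(\mathcal A)$, integration by parts and the identity $p\psi''=q\psi-p'\psi'-\mathcal A\psi$ give
\begin{equation}\label{norms}
C^{-1}\|\psi\|_{H^1}^2\le\sum_{n\ge1}\lambda_n\psi_n^2\le C\|\psi\|_{H^1}^2,
\qquad \|\psi\|_{H^2}\le C\|\mathcal A\psi\|.
\end{equation}

We consider two traces: $\Gamma\psi=\psi(0)$ with $\theta_1>0$ (the \emph{Dirichlet case}), and $\Gamma\psi=\psi'(0)$ with $\theta_1<\pi/2$ (the \emph{Neumann case}). Put $c_n=\Gamma\phi_n$. We have $c_n\neq0$, since otherwise $\phi_n(0)=\phi_n'(0)=0$. By \eqref{norms}, $\Gamma\mathcal A^{-1}$ is a bounded functional on $L^2(0,1)$. Therefore
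\begin{equation}\label{trace}
\sum_{n\ge1}\frac{c_n^2}{\lambda_n^2}<\infty,
\qquad \Gamma\psi=\sum_{n\ge1}c_n\psi_n\quad\text{for }\psi\in D(\mathcal A).
\end{equation}
In the Dirichlet case we even have $\sum c_n^2/\lambda_n<\infty$. To see this, apply $\psi(0)^2\le C\sum\lambda_n\psi_n^2$ to $\psi=\sum_{n\le m}c_n\phi_n/\lambda_n$ and let $m\to\infty$.

\subsection{Problem setting and spectral reduction}

Any continuous reaction coefficient can be written as $\tilde q=q-q_c$ with $q>0$ and $q_c\in\R$. The plant is
\begin{equation}\label{plant}
\begin{aligned}
&z_t=(pz_x)_x-\tilde qz,\qquad z(0,\cdot)=z_0,\\
&z(t,0)\cos\theta_1-z_x(t,0)\sin\theta_1=0,\\
&z(t,1)\cos\theta_2+z_x(t,1)\sin\theta_2=u(t).
\end{aligned}
\end{equation}
Given a delay $h>0$, the output is $y(t)=\Gamma z(t-h,\cdot)$ for $t\ge h$. For $0\le t\le h$ it is $y(t)=y_0(t-h)$, where $y_0$ is a prescribed function on $[-h,0]$.

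Let $b(x)=-x^2/(\cos\theta_2+2\sin\theta_2)$ and $a=-(pb')'+\tilde qb$. The function $w=z+bu$ takes values in $D(\mathcal A)$ and satisfies
\begin{equation}\label{w}
w_t=(q_c-\mathcal A)w+au+b\dot u,\qquad \Gamma w=\Gamma z.
\end{equation}
Project onto $\phi_n$ and set $\beta_n=a_n+(q_c-\lambda_n)b_n$. Since $w_n=z_n+b_nu$, we get
\begin{align}
\dot w_n&=(q_c-\lambda_n)w_n+a_nu+b_n\dot u,\label{wn}\\
\dot z_n&=(q_c-\lambda_n)z_n+\beta_nu.\label{zn}
\end{align}

\section{Case of a delayed Dirichlet measurement}\label{s:D}

Subsections~\ref{s:ctrl} and~\ref{s:red} are valid for both traces.

\subsection{Control strategy}\label{s:ctrl}

We recall the controller of \citet{lp}. Choose $N_0\ge1$ such that
\[
\kappa_n:=\lambda_n-q_c-\delta>0\qquad\text{for all }n>N_0.
\]
For these $n$, the ratio $\kappa_n/\lambda_n$ stays between two positive constants. Set
\[
A_0=\diag(q_c-\lambda_n)_{n\le N_0},\qquad
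\mathfrak B_0=\col(\beta_n)_{n\le N_0},\qquad
C_0=\begin{bmatrix}c_1&\cdots&c_{N_0}\end{bmatrix}.
\]
Let $K\in\R^{1\times N_0}$ and $L=\col(l_n)_{n\le N_0}$ be such that all eigenvalues of $A_0+\mathfrak B_0K$ and $A_0-LC_0$ have real part less than $-\delta$. Put $l_n=0$ for $n>N_0$. For an order $N>N_0$, and with $u=u_0$ on $[-h,0]$, the controller is
\begin{subequations}\label{ctrl}
\begin{align}
\eta(t)&=y(t)-\sum_{n\le N}c_n\bigl(\hat z_n(t)+b_nu(t-h)\bigr),\label{inn}\\
\dot{\hat z}_n(t)&=(q_c-\lambda_n)\hat z_n(t)+\beta_nu(t-h)+l_n\eta(t),\qquad 1\le n\le N,\label{obs}\\
Z(t)&=e^{A_0h}\col(\hat z_n(t))_{n\le N_0}+\int_{t-h}^te^{A_0(t-s)}\mathfrak B_0u(s)\,\mathrm{d}s,\label{pred}\\
u(t)&=KZ(t).
\end{align}
\end{subequations}
When \eqref{pred} is differentiated, the two terms in $u(t-h)$ cancel, and
\begin{equation}\label{Z}
\dot Z=(A_0+\mathfrak B_0K)Z+e^{A_0h}L\eta .
\end{equation}

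We call the initial data \emph{admissible} if $z_0\in H^2(0,1)$ satisfies the boundary conditions of \eqref{plant} with input $u_0=KZ(0)$, and $y_0$ is Lipschitz continuous with $y_0(0)=\Gamma z_0$. Their size $d\ge0$ is given by
\[
d^2=\|z_0\|_{H^1}^2+\sum_{n\le N}\hat z_n(0)^2+u_0^2+\|y_0\|_{L^2(-h,0)}^2 .
\]

\begin{remark}\label{wp}
As in the original theorem, trajectories are classical solutions. They are obtained by steps of length $h$. On each step, $y$ and $u(\cdot-h)$ are known H\"older functions, so the ODEs \eqref{obs} and \eqref{Z} determine $u$, with $\dot u$ H\"older. An equation governed by an analytic semigroup, with H\"older forcing and initial value in the domain of the generator, has a unique solution that is $\mathcal C^1$ and continuous in the graph norm \citep[Thm.~4.3.5]{pazy}. This applies to \eqref{w}. The interpolation inequality $|\Gamma\psi|\le C\|\psi\|^{1/4}\|\psi\|_{H^2}^{3/4}$ then makes $y$ H\"older on the next step. No estimate from this construction is used below.
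\end{remark}

\subsection{Reduced model for stability analysis}\label{s:red}

We describe the three elements of the loop in turn.

\paragraph{The ODE.}
Continue $z_1,\dots,z_N$ to $[-h,0]$ by solving the scalar equations \eqref{zn} backward with $u=u_0$. Define
\[
e_n(t)=z_n(t-h)-\hat z_n(t)\quad(t\ge0),\qquad
\zeta(t)=y(t+h)-\sum_{n\le N}c_n\bigl(z_n(t)+b_nu(t)\bigr)\quad(t\ge-h).
\]
By \eqref{zn}, \eqref{inn} and \eqref{obs}, for all $t\ge0$,
\[
\dot e_n=(q_c-\lambda_n)e_n-l_n\eta,\qquad \eta(t)=\zeta(t-h)+\sum_{n\le N}c_ne_n(t).
\]
In particular, $e_n(t)=e^{-(\kappa_n+\delta)t}e_n(0)$ for $N_0<n\le N$. Set
\begin{equation}\label{r}
Y=\col(Z,e_1,\dots,e_{N_0}),\qquad r(t)=\zeta(t-h)+\sum_{N_0<n\le N}c_ne_n(t).
\end{equation}
Together with \eqref{Z}, this gives for all $t\ge0$
\begin{equation}\label{ode}
\dot Y=F_0Y+\mathcal L_0r,\qquad u=K_0Y,
\end{equation}
where
\[
F_0=\begin{bmatrix}A_0+\mathfrak B_0K&e^{A_0h}LC_0\\0&A_0-LC_0\end{bmatrix},\qquad
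\mathcal L_0=\begin{bmatrix}e^{A_0h}L\\-L\end{bmatrix},\qquad
K_0=\begin{bmatrix}K&0\end{bmatrix}.
\]
These matrices do not depend on $N$, and $F_0+\delta I$ is Hurwitz.

We take as output of \eqref{ode} the forcing of the unobserved modes,
\[
f=\mathcal R_N(au+b\dot u).
\]
Let $g_N$ be the least constant such that $|f|_T\le g_N|r|_T$ for every $T$ and every continuous input $r$ of \eqref{ode}, when $Y(0)=0$. It is finite. Indeed, the kernel $e^{(F_0+\delta I)t}\mathcal L_0$ is integrable, so Young's convolution inequality bounds $|Y|_T$, and hence $|\dot Y|_T$, by $C|r|_T$. Moreover $g_N$ is nonincreasing in $N$, which enters only through the projection $\mathcal R_N$.

\paragraph{The unobserved modes.}
Define
\[
W(t)=\sum_{n>N}\kappa_nw_n(t)^2,\qquad \sigma_N=\Bigl(\sum_{n>N}\frac{c_n^2}{\kappa_n^2}\Bigr)^{1/2}.
\]
For $t\ge0$, \eqref{trace} gives $\zeta=\sum_{n>N}c_nw_n$. Thus $\zeta^2\le\sigma_N^2\sum_{n>N}\kappa_n^2w_n^2$ by Cauchy--Schwarz. For $n>N$, the function $v_n=e^{\delta t}w_n$ solves $\dot v_n+\kappa_nv_n=e^{\delta t}f_n$ by \eqref{wn}. Square this equation and drop $\dot v_n^2$:
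\[
\kappa_n\frac{\mathrm d}{\mathrm dt}v_n^2+\kappa_n^2v_n^2\le e^{2\delta t}f_n^2 .
\]
Integrating over $[0,T]$ and then summing over $n>N$, we obtain
\begin{equation}\label{tail}
e^{2\delta T}W(T)+\sigma_N^{-2}|\zeta|_T^2\le W(0)+|f|_T^2 .
\end{equation}

\paragraph{The delay.}
The continuation of $z_n$ is linear in $(z_n(0),u_0)$, so it is bounded by $Cd$ on $[-h,0]$. With \eqref{norms}, this yields
\begin{equation}\label{data}
\|Y(0)\|^2+\sum_{n\le N}e_n(0)^2+\|\zeta\|_{L^2(-h,0)}^2+W(0)\le Cd^2 .
\end{equation}
A shift of the integration variable now shows that
\begin{equation}\label{delay}
|\zeta(\cdot-h)|_T^2\le Cd^2+e^{2\delta h}|\zeta|_T^2 .
\end{equation}

The \emph{loop gain} is the product
\[
\rho_N=e^{\delta h}g_N\sigma_N .
\]
By \eqref{trace}, $\sigma_N$ decreases to zero. Hence $\rho_N$ is nonincreasing and tends to zero.

\subsection{Main stability result}

The following matrices are needed to state the constraints of \citet{lp}. With $n$ ranging over $N_0<n\le N$, let $A_1=\diag(q_c-\lambda_n)$ and $\tilde{\mathfrak B}_1=\col(\beta_n/\lambda_n)$, and let $\tilde C_1$ be the row with entries $c_n/\sqrt{\lambda_n}$. Set
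\[
F=\begin{bmatrix}F_0&0&\mathcal L_0\tilde C_1\\ \tilde{\mathfrak B}_1K_0&A_1&0\\0&0&A_1\end{bmatrix},\quad
\mathcal L=\begin{bmatrix}\mathcal L_0\\0\\0\end{bmatrix},\quad
\tilde K=\begin{bmatrix}K_0&0&0\end{bmatrix},\quad
E=\tilde K\begin{bmatrix}F&\mathcal L\end{bmatrix}.
\]
With $M_\phi=\sum_{n>N}c_n^2/\lambda_n$, define
\begin{align*}
\Theta_1&=\begin{bmatrix}F^\top P+PF+2\delta P+\alpha\gamma\|\mathcal R_Na\|^2\tilde K^\top\tilde K&P\mathcal L\\ \mathcal L^\top P&-\beta e^{-2\delta h}\end{bmatrix}+\alpha\gamma\|\mathcal R_Nb\|^2E^\top E,\\
\Theta_2&=\beta M_\phi-2\gamma\bigl\{(1-1/\alpha)\lambda_{N+1}-q_c-\delta\bigr\}.
\end{align*}

\begin{theorem}\label{thmD}
Consider the plant \eqref{plant} in the Dirichlet case, under the assumptions of Section~\ref{s:set}, with any $h>0$. Let $N_0$, $K$, $L$ and the controller \eqref{ctrl} of order $N>N_0$ be as in Subsection~\ref{s:ctrl}.
\begin{enumerate}
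\item[(i)] If $\rho_N<1$, which is true for all large $N$, then there is $M>0$ such that every trajectory with admissible initial data satisfies
\begin{equation}\label{est}
\|z(t,\cdot)\|_{H^1}^2+\sum_{n\le N}\hat z_n(t)^2\le Me^{-2\delta t}d^2,\qquad t\ge0.
\end{equation}
\item[(ii)] If $\Theta_1\preceq0$ and $\Theta_2\le0$ for some $P\succ0$, $\alpha>1$ and $\beta,\gamma>0$, then $\rho_N<1$, and so \eqref{est} holds.
\item[(iii)] The constraints in (ii) are feasible for all large $N$.
\end{enumerate}
\end{theorem}

Since $\|y_0\|_{L^2(-h,0)}^2\le h\|y_0\|_\infty^2$, items (ii) and (iii) contain Theorem~3.1 of \citet{lp}.

\begin{proof}
(i) Going once around the loop, we have for every $T$
\begin{equation}\label{loop}
|r|_T\le Cd+e^{\delta h}|\zeta|_T,\qquad
|\zeta|_T\le Cd+\sigma_N|f|_T,\qquad
|f|_T\le Cd+g_N|r|_T .
\end{equation}
The first inequality follows from \eqref{r} and \eqref{delay}, and the second from \eqref{tail}. The third follows by splitting the solution of \eqref{ode} into its free and forced responses. In each, the initial terms are bounded by \eqref{data}. Hence $|r|_T\le Cd+\rho_N|r|_T$. As $r$ is continuous, $|r|_T$ is finite, and $\rho_N<1$ gives $|r|_T+|f|_T\le Cd$.

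Variation of constants in \eqref{ode} and Cauchy--Schwarz give $e^{\delta T}\|Y(T)\|\le Cd+C|r|_T$. Using \eqref{tail} once more, we get
\begin{equation}\label{core}
\|Y(t)\|^2+W(t)\le Cd^2e^{-2\delta t},\qquad t\ge0.
\end{equation}

To deduce \eqref{est}, say that a signal \emph{decays} if it is bounded by $Cde^{-\delta t}$ for $t\ge0$. By \eqref{core}, $Z$ and $u$ decay, and hence so do $u(\cdot-h)$ and the integral in \eqref{pred}. Thus $\hat z_n$ decays for $n\le N_0$ by \eqref{pred}. It also decays for $N_0<n\le N$ by \eqref{obs}, since $l_n=0$ and $\kappa_n>0$. All the errors $e_n$ decay. Therefore $z_n(t)=\hat z_n(t+h)+e_n(t+h)$ and $w_n=z_n+b_nu$ decay for $n\le N$. By \eqref{norms} and the bound on $W$, both $w$ and $z=w-bu$ decay in $H^1$ norm.

\medskip
(ii) We show that
\begin{equation}\label{two}
e^{2\delta h}g_N^2\le\frac{2\beta}{\alpha\gamma}
\qquad\text{and}\qquad
\sigma_N^2<\frac{\alpha\gamma}{2\beta}.
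\end{equation}
The product of these bounds is $\rho_N^2<1$.

Let $X$ solve $\dot X=FX+\mathcal L\nu$ for some continuous input $\nu$. Put $u=\tilde KX$ and $f=\mathcal R_N(au+b\dot u)$. Then $\dot u=E\col(X,\nu)$ and $\frac12\|f\|^2\le\|\mathcal R_Na\|^2u^2+\|\mathcal R_Nb\|^2\dot u^2$. Evaluate $\Theta_1\preceq0$ on $e^{\delta t}\col(X,\nu)$ and integrate:
\begin{equation}\label{diss}
e^{2\delta T}X(T)^\top PX(T)+\frac{\alpha\gamma}{2}|f|_T^2\le X(0)^\top PX(0)+\beta e^{-2\delta h}|\nu|_T^2 .
\end{equation}
If $X(0)=0$, the last block of $X$ vanishes identically, so its first block solves \eqref{ode} with $r=\nu$. This proves the first bound in \eqref{two}.

Since $\alpha>1$, the sequence $\kappa_n-\lambda_n/\alpha$ is strictly increasing. So $\Theta_2\le0$ gives, for $n>N$,
\begin{equation}\label{amgm}
\beta M_\phi\le2\gamma\Bigl(\kappa_n-\frac{\lambda_n}{\alpha}\Bigr)\le\frac{\alpha\gamma}{2}\,\frac{\kappa_n^2}{\lambda_n}.
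\end{equation}
The first inequality is strict for $n>N+1$, and the second is $(\kappa_n-2\lambda_n/\alpha)^2\ge0$. Multiply by $c_n^2/\kappa_n^2>0$ and sum over $n>N$. The result is $\beta M_\phi\sigma_N^2<\alpha\gamma M_\phi/2$, which is the second bound in \eqref{two}.

\medskip
(iii) Let $P_0\succ0$ solve $F_0^\top P_0+P_0F_0+2\delta P_0=-I$. Fix $\alpha=2$, $\gamma=1$ and $\beta>e^{2\delta h}\|P_0\mathcal L_0\|^2$. None of these depends on $N$, so $\Theta_2\to-\infty$ as $N\to\infty$.

Take $P=\diag(P_0,\tau^2I,\tau^{-2}I)$ with $\tau>0$. With the abbreviation $r=\nu+\tau\tilde C_1\chi$, the quadratic form of $\Theta_1$ at the vector $\col(Y,\xi/\tau,\tau\chi,\nu)$ equals
\begin{align*}
&-\|Y\|^2+2Y^\top P_0\mathcal L_0r-\beta e^{-2\delta h}\nu^2\\
&+2\|\mathcal R_Na\|^2(K_0Y)^2+2\|\mathcal R_Nb\|^2(K_0F_0Y+K_0\mathcal L_0r)^2\\
&+2\xi^\top(A_1+\delta I)\xi+2\chi^\top(A_1+\delta I)\chi+2\tau\xi^\top\tilde{\mathfrak B}_1K_0Y .
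\end{align*}
Set $\tau=0$ in this expression. The first line is then a negative definite form in $(Y,\nu)\in\R^{2N_0+1}$ that does not depend on $N$. The second is a form in the same variables that tends to zero as $N\to\infty$. The third is negative definite in $(\xi,\chi)$. For every large $N$ the sum is therefore negative definite. With this $N$ fixed, it remains so for small $\tau>0$ by continuity, and then $\Theta_1\prec0$.
\end{proof}

\begin{remark}
The entries of $\tilde{\mathfrak B}_1$ and $\tilde C_1$ play no role in the proof. Because $\tau$ is chosen after $N$, no bound on $P$ that is uniform in $N$ is required.
\end{remark}

\section{Case of a delayed Neumann measurement}\label{s:N}

Now $c_n=\phi_n'(0)$. Following \citet{lp}, we give $\tilde C_1$ the entries $c_n/\lambda_n$ and keep the formula for $\Theta_1$. For $\epsilon\in(0,1/2]$, let $M_\phi(\epsilon)=\sum_{n>N}c_n^2/\lambda_n^{3/2+\epsilon}$ and
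\begin{align*}
\Theta_2(\epsilon)&=\beta M_\phi(\epsilon)\lambda_{N+1}^{1/2+\epsilon}-2\gamma\bigl\{(1-1/\alpha)\lambda_{N+1}-q_c-\delta\bigr\},\\
\Theta_3(\epsilon)&=2\gamma(1-1/\alpha)-\beta M_\phi(\epsilon)\lambda_{N+1}^{\epsilon-1/2}.
\end{align*}
We need no asymptotics to ensure that $M_\phi(\epsilon)$ is finite. This is implied by $\Theta_2(\epsilon)\le0$, and for $\epsilon=1/2$ it follows from \eqref{trace}.

\begin{theorem}\label{thmN}
Take the setting of Theorem~\ref{thmD}, but in the Neumann case. Then \eqref{est} holds if $\rho_N<1$. It also holds if there are $\epsilon\in(0,1/2]$, $P\succ0$, $\alpha>1$ and $\beta,\gamma>0$ such that
\[
\Theta_1\preceq0,\qquad\Theta_2(\epsilon)\le0,\qquad\Theta_3(\epsilon)\ge0 .
\]
Both conditions are satisfied for all large $N$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thmD}(i) does not depend on the trace, so only the constraints need attention. Since $\Theta_3(\epsilon)\ge0$, the function $\lambda\mapsto2\gamma(1-1/\alpha)\lambda-\beta M_\phi(\epsilon)\lambda^{1/2+\epsilon}$ is nondecreasing for $\lambda\ge\lambda_{N+1}$. Hence \eqref{amgm} holds with left-hand side $\beta M_\phi(\epsilon)\lambda_n^{1/2+\epsilon}$. Multiplying by $c_n^2/(\kappa_n^2\lambda_n^{1/2+\epsilon})$ and summing gives $2\beta\sigma_N^2\le\alpha\gamma$.

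This inequality need not be strict, so we apply \eqref{diss} along the trajectory. Let $\xi$ solve $\dot\xi=A_1\xi+\tilde{\mathfrak B}_1u$ with $\xi(0)=0$, and let $\chi=\col(\lambda_ne_n)_{N_0<n\le N}$. By \eqref{r} and \eqref{ode}, $X=\col(Y,\xi,\chi)$ solves $\dot X=FX+\mathcal L\zeta(\cdot-h)$. Add $\alpha\gamma/2$ times \eqref{tail} to \eqref{diss}, and use \eqref{data} and \eqref{delay}:
\[
e^{2\delta T}\Bigl(X(T)^\top PX(T)+\frac{\alpha\gamma}{2}W(T)\Bigr)
\le Cd^2+\Bigl(\beta-\frac{\alpha\gamma}{2\sigma_N^2}\Bigr)|\zeta|_T^2\le Cd^2 .
\]
This gives \eqref{core}, and \eqref{est} follows as before.

For feasibility, take $\epsilon=1/2$ and choose $P,\alpha,\beta,\gamma$ as in the proof of Theorem~\ref{thmD}(iii). By \eqref{trace}, $\Theta_3(1/2)=1-\beta M_\phi(1/2)\to1$. Consequently $\Theta_2(1/2)=2(q_c+\delta)-\lambda_{N+1}\Theta_3(1/2)\to-\infty$.
\end{proof}

\begin{remark}
Theorem~4.1 of \citet{lp} has $\|\mathcal Aw(0,\cdot)\|$ on the right-hand side, where \eqref{est} has only $\|z_0\|_{H^1}$. By \eqref{norms}, it follows from Theorem~\ref{thmN}.
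\end{remark}

\section{Numerical example}\label{s:ex}

As an illustration, we estimate $\rho_N$ by hand for the example of \citet{lp}, with rounded decimal values. The data are $p=1$, $\tilde q=-5$, $\theta_1=\pi/5$, $\theta_2=0$, $h=2$, $\delta=0.5$, $N_0=1$, $K=-1.6037$ and, in the Dirichlet case, $L=4.0832$.

Here $\phi_n$ is proportional to $\sin(k_n(1-x))$, where $k_n\in((n-\frac12)\pi,n\pi)$ solves $\tan k=-k\tan\theta_1$. One has $c_n^2\le2$ and $\kappa_n=k_n^2-5.5$, so
\[
\sigma_2^2\le2\sum_{n\ge3}\bigl((n-\tfrac12)^2\pi^2-5.5\bigr)^{-2}<0.03^2 .
\]
With $k_1\approx2.1419$, the transfer function of \eqref{ode} from $r$ to $u$ is $G(s)\approx-14.93\,(s-0.412)/(s+4)^2$. Since $a=2+5x^2$ and $b=-x^2$, Plancherel's theorem gives
\[
g_N^2\le\sup_{\operatorname{Re}s=-\delta}|G(s)|^2\|a+sb\|^2
\le15^2\sup_{\omega\in\R}\frac{(0.84+\omega^2)(17.4+\omega^2/5)}{(12.2+\omega^2)^2}<10.1^2 .
\]
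Thus $\rho_2<0.83$, and an observer of order $2$ suffices. In the Neumann case, each $c_n$ is multiplied by $\cot\theta_1$ and the gain $L=2.9666$ is smaller by the same factor, so the same bound holds. The orders reported by \citet{lp} from the matrix constraints are $3$ and $15$, respectively.

\section{Extension to input and output delays}\label{s:io}

We return to the Dirichlet case. Suppose that the boundary input in \eqref{plant} is $u(t-h_i)$ and that the measurement delay is $h_o$, with $h_i,h_o>0$ and $y_0$ given on $[-h_o,0]$. We use the controller \eqref{ctrl} with $h=h_i+h_o$, $u_0=0$ and $\hat z_n(0)=0$. The objects $F$, $\mathcal L$, $\Theta_1$ and $\rho_N$ are formed with this $h$. Let $E_0$ consist of the first $N_0$ rows of $\begin{bmatrix}F&\mathcal L\end{bmatrix}$, so that $E=KE_0$. The constraints of Theorem~6.1 of \citet{lp} are
\begin{equation}\label{io}
\begin{gathered}
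\Theta_1':=\begin{bmatrix}F^\top P+PF+2\delta P+\diag(Q_1,0)&P\mathcal L\\ \mathcal L^\top P&-\beta e^{-2\delta h_o}\end{bmatrix}+E_0^\top Q_2E_0\preceq0,\qquad\Theta_2\le0,\\
Q_1\succeq e^{2\delta h_i}\alpha\gamma\|\mathcal R_Na\|^2K^\top K,\qquad
Q_2\succeq e^{2\delta h_i}\alpha\gamma\|\mathcal R_Nb\|^2K^\top K .
\end{gathered}
\end{equation}

\begin{theorem}
In this setting, with $N_0$, $K$, $L$ as in Subsection~\ref{s:ctrl}, the condition $\rho_N<1$ implies \eqref{est} for admissible data, with $d^2=\|z_0\|_{H^1}^2+\|y_0\|_{L^2(-h_o,0)}^2$. If \eqref{io} holds for some $P\succ0$, $Q_1,Q_2\succeq0$, $\alpha>1$ and $\beta,\gamma>0$, then $\rho_N<1$. The constraints \eqref{io} are feasible for all large $N$.
\end{theorem}

\begin{proof}
Put $w=z+bu(\cdot-h_i)$. Its forcing may jump at $t=h_i$, so Remark~\ref{wp} is applied on each side of that time. Continue $z_1,\dots,z_N$ to $[-h_o,0]$ with zero input, and set
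\[
e_n(t)=z_n(t-h_o)-\hat z_n(t),\qquad
\zeta(t)=y(t+h_o)-\sum_{n\le N}c_n\bigl(z_n(t)+b_nu(t-h_i)\bigr).
\]
Then \eqref{ode} holds with $\zeta(t-h_o)$ in \eqref{r}, and \eqref{tail} holds with $f(\cdot-h_i)$ in place of $f$. Since $f$ vanishes in negative time, $|f(\cdot-h_i)|_T\le e^{\delta h_i}|f|_T$. The three gains in \eqref{loop} become $e^{\delta h_o}$, $e^{\delta h_i}\sigma_N$ and $g_N$. Their product is still $\rho_N$, so the proof of Theorem~\ref{thmD}(i) applies, with $z_n(t)=\hat z_n(t+h_o)+e_n(t+h_o)$ in its last step.

Regard $\Theta_1$ as a function of $P$. The bounds on $Q_1$ and $Q_2$ in \eqref{io} give $\Theta_1'\succeq e^{2\delta h_i}\Theta_1(e^{-2\delta h_i}P)$, with equality when both bounds are equalities. Hence \eqref{io} is feasible exactly when the constraints of Theorem~\ref{thmD} are. Items (ii) and (iii) of that theorem give the last two claims.
\end{proof}

\section{Conclusion}\label{s:end}

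For the plants and controllers studied by \citet{lp}, exponential stability in $H^1$ norm follows from the single inequality $e^{\delta h}g_N\sigma_N<1$. This inequality holds for large $N$ because the measured trace is bounded on $D(\mathcal A)$, and once it holds for one order it holds for all larger ones. In the Dirichlet case the original constraints imply it directly. In the Neumann case the same estimates also cover the limiting value $\rho_N=1$ that the constraints might allow. In both cases feasibility reduces to one Lyapunov equation of fixed size.

\end{document}
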